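\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Equilibrium Utility Region of Repeated Energy-Efficient Power Control with Individual Channel Knowledge and Independent Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a multiple access channel whose $K$ transmitters repeatedly choose their powers so as to maximize their own energy-efficiency. Each one observes only his channel gain and the exact total received power. Le Treust and Lasaulce showed that one particular operating point is an equilibrium outcome of this game. We determine the whole limit region of equilibrium utilities, for gains that lie in compact positive intervals and are independent across users and i.i.d.\ over time with known laws. Every equilibrium utility is individually rational and feasible with individual channel knowledge. Conversely, every normalized utility vector that meets these constraints with margin $\eps$ is attained exactly by a perfect public equilibrium in randomized strategies, provided that the stopping probability is at most $\eps^2/(7(K+1)^3)$. The exponent $2$ cannot be lowered in general. Three further results hold in the non-saturated regime. The finitely repeated game has the same limit region in Nash equilibria. For smooth efficiency functions, the earlier operating point is strictly dominated as soon as one gain is not constant. Finally, the earlier condition for sustaining that point under all channel laws is relaxed to one that becomes tight as the power limits grow.
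\end{abstract}

\section{Introduction}

For a battery-powered terminal, a natural performance criterion is the number of bits delivered correctly per Joule. Goodman and Mandayam \cite{goodman} studied the power control (PC) game in which every transmitter of a multiple access channel (MAC) maximizes this quantity, and found its Nash equilibrium (NE) to be inefficient. Pricing \cite{saraydar} and hierarchy \cite{hierarchy} have been proposed as remedies. Le Treust and Lasaulce \cite{LL} relied on repetition instead. They gave sufficient conditions under which an operating point (OP) with equal received powers is sustained in the finitely repeated game (FRG) and in the discounted repeated game (DRG). Their strategies need only individual channel state information (CSI) and one public signal, the total received power.

That result concerns a single point, at which the received powers do not react to fading. Later works extend it to a cross-layer utility \cite{mhiri} or design deviation-proof time-sharing policies \cite{xiao}. Folk theorems for the fading game are stated in \cite{LLD,meriaux}. They allow finite-state Markov channels, but they require global CSI and give no explicit discount factor. The long-term utility region under partial CSI is studied in \cite{zhang19} for transmitters who follow a prescribed policy. The conclusion of \cite{meriaux} asks which \emph{equilibrium} utilities can be reached with individual CSI. To our knowledge, this question has remained open.

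The general results we know of do not answer it. The Folk theorems of \cite{FLM} need signals that distinguish between the deviations of different players. Here, adding a constant to the received power has the same effect on the signal whoever does it. Moreover, the gains are private, and there are neither messages as in \cite{ET} nor a central planner as in \cite{BJ}. Collusion with private costs and without messages is obtained in \cite{HJ}, but for first-best profits in a Bertrand game.

The contributions of this paper are the following. First, we answer the question of \cite{meriaux} for fading that is independent across users and i.i.d.\ over time. Our main result, Theorem~\ref{th:drg}, extends the DRG theorem of \cite{LL} from the OP to every interior point of the feasible and individually rational region, with the same observations and an explicit condition on the discount factor $\lambda$. No point outside this region is an equilibrium utility. Second, when the region has a nonempty interior it is approached at rate $\sqrt\lambda$, and an example shows that this order is optimal. By comparison, the general rate for finite games with imperfect public monitoring is $\lambda^{1/4}$ \cite{HT}. Third, in the non-saturated regime considered in \cite{LL}, we obtain the same region for the FRG. Fourth, in that regime, we weaken the condition of \cite{LL} for sustaining the OP itself to one that is tight for large power limits. The classical tools on which the proofs draw are identified in the comments of Sec.~\ref{sec:region}.

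Sec.~\ref{sec:model} describes the model and recalls the results of \cite{LL}. Sec.~\ref{sec:rg} defines the repeated games and the candidate region. The results are stated and discussed in Sec.~\ref{sec:eq} and illustrated in Sec.~\ref{sec:num}. Sec.~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{System model}\label{sec:model}

\subsection{Signal model}

There are $K\ge2$ transmitters, the noise variance is $\sigma^2$, and the receiver treats interference as noise. Transmitter $i$ has rate $R_i$, power $p_i\in[0,P_i^{\max}]$ and gain $\eta_i=|g_i|^2\in[\eta_i^{\min},\eta_i^{\max}]$, with $\eta_i^{\min}>0$. His energy-efficiency is $0$ if $p_i=0$, and otherwise
\[
\frac{R_i}{p_i}\,f\Big(\frac{p_i\eta_i}{\sigma^2+\sum_{j\ne i}p_j\eta_j}\Big).
\]
Throughout, $f:\R_+\to[0,1]$ is continuous, nondecreasing and not identically zero, and $f(x)/x\to0$ as $x\to0$. Let $\beta^*$ be a maximizer of $f(x)/x$ and let $B=f(\beta^*)/\beta^*$. We use the normalized quantities
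\[
h_i=\frac{\eta_i}{\eta_i^{\max}},\qquad a_i=\frac{p_i\eta_i}{\sigma^2},\qquad c_i=\frac{P_i^{\max}\eta_i^{\max}}{\sigma^2},\qquad \rho_i=\frac{\eta_i^{\max}}{\eta_i^{\min}},\qquad \rho=\max_i\rho_i .
\]
Thus transmitter $i$ has a gain $h_i\in[1/\rho_i,1]$ and chooses a \emph{level} $a_i\in[0,c_ih_i]$. Levels up to $\bar a=\min_i c_i/\rho_i$ are always feasible for everyone. Dividing the energy-efficiency by the constant $R_iB\eta_i^{\max}/\sigma^2$ gives the utility
\begin{equation}
u_i=h_i\,q\Big(a_i,\sum_{j\ne i}a_j\Big)\in[0,1],\qquad q(a,I)=\frac1{Ba}f\Big(\frac a{1+I}\Big),\qquad q(0,I)=0 .
\end{equation}
The function $q$ is continuous on $\R_+^2$ and nonincreasing in $I$. It satisfies $q(a,I)\le1/(1+I)$, with equality at $a=\beta^*(1+I)$.

\subsection{Review of the one-shot equilibrium and of the operating point}

For a level $a$ common to all transmitters, put
\[
\ell(a)=q(a,(K-1)a),\qquad b(a)=\frac1{1+(K-1)a}.
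\]
Transmitter $i$ earns $h_i\ell(a)$ at this profile, and at most $h_ib(a)$ if he deviates from it. Some of our results use the \emph{non-saturated regime} of \cite{goodman,LL}:
\begin{equation}
(K-1)\beta^*<1\qquad\text{and}\qquad a^*:=\frac{\beta^*}{1-(K-1)\beta^*}<\bar a .\tag{NS}
\end{equation}
Under (NS), the common level $a^*$ is a one-shot NE, and $\ell^*:=\ell(a^*)=b(a^*)=1-(K-1)\beta^*$.

The OP is a common level $\tilde a$ that maximizes $\ell$. We have $0<\tilde a\le a^*$, because $\ell(a)\le b(a)<\ell^*$ for $a>a^*$. Write $\tilde\ell=\ell(\tilde a)$ and $\tilde b=b(\tilde a)$. In this notation, \cite[Theorem~9]{LL} states that the OP is a subgame perfect outcome of the DRG if
\begin{equation}\label{eq:LL}
\lambda\rho\,(1-\tilde\ell)\le(1-\lambda)(\tilde\ell-\ell^*).
\end{equation}
Similarly, \cite[Theorem~8]{LL} gives an NE of the FRG that plays the OP except during a fixed number of final stages.

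\section{From one operating point to a utility region}\label{sec:rg}

\subsection{Information assumptions}

At stage $t$, transmitter $i$ observes $h_i(t)$, and then all levels are chosen simultaneously. Afterwards everyone observes the total received power, or equivalently
\[
y(t)=\sum_i a_i(t).
\]
These are the observations assumed in \cite{LL}. Transmitters may randomize privately. They have no common randomness and exchange no messages. Except in Theorem~\ref{th:op}, we assume:
\begin{quote}
(IND) The variables $h_i(t)$ are independent over $i$ and $t$. The law of $h_i(t)$ does not depend on $t$ and is known to all transmitters.
\end{quote}
The laws are otherwise arbitrary, and may be discrete or continuous.

\subsection{Repeated game formulation}

\begin{definition}[Strategies and equilibria]
A strategy of transmitter $i$ maps his past gains and levels, the past signals and his current gain, measurably, to a probability distribution on $[0,c_ih_i(t)]$. His utility is $\E\frac1T\sum_{t\le T}u_i(t)$ in the FRG and $\E\sum_{t\ge1}\lambda(1-\lambda)^{t-1}u_i(t)$ in the DRG. As in \cite{LL}, the stopping probability $\lambda\in(0,1)$ is called the discount factor. A strategy is public if it depends only on the past signals and the current gain. A profile of public strategies is a perfect public equilibrium (PPE) if it induces an NE after every history of signals, with deviations to arbitrary strategies allowed.
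\end{definition}

\begin{definition}[Feasible and individually rational region]
A policy $\alpha_i$ is a possibly randomized rule for choosing $a_i\in[0,c_ih_i]$ from $h_i$ alone. For a profile $\alpha$ of independent policies, let $U(\alpha)=(\E u_1,\dots,\E u_K)$. Let $\mc F\subset[0,1]^K$ be the closed convex hull of these vectors. Define
\[
\bar Q_i(a)=\E\,q\Big(a,\sum_{j\ne i}c_jh_j\Big),\qquad m_i=\E\Big[h_i\max_{0\le a\le c_ih_i}\bar Q_i(a)\Big],\qquad \mc V=\{v\in\mc F: v\ge m\}.
\]
\end{definition}

Vector inequalities are coordinatewise, and $\one=(1,\dots,1)$. The number $m_i$ is the minmax utility of transmitter $i$, which he obtains by responding optimally to opponents at full power. Under (NS) we have $m_i\le b(\bar a)\E h_i$, and therefore
\begin{equation}\label{eq:Gamma}
\Gamma:=\min_i\,(\ell^*\E h_i-m_i)>0 .
\end{equation}
We say that $v\in\R^K$ \emph{has margin} $\eps>0$ if
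\begin{equation}\label{eq:margin}
v\ge m+\eps\one\qquad\text{and}\qquad v+\eps\one\in\mc F .
\end{equation}
Every interior point of $\mc V$ has some positive margin.

\section{Equilibrium analysis}\label{sec:eq}

\subsection{The operating point revisited}

We first ask how much patience the OP requires. Let
\[
\lambda^*=\frac{\tilde\ell}{\tilde\ell+\rho(\tilde b-\tilde\ell)} .
\]

\begin{theorem}[Equilibrium condition for the OP]\label{th:op}
Assume (NS).

(i) Suppose that
\begin{equation}\label{eq:op}
\lambda\rho\,(\tilde b-\tilde\ell)\le(1-\lambda)\tilde\ell-\min\{\rho\,b(\bar a),\,(1-\lambda)\ell^*\}.
\end{equation}
Then some profile of pure public strategies plays the OP at every stage of the DRG and admits no profitable deviation, after any history and for any sequence of gains.

(ii) If $\lambda>\lambda^*$, there are channel laws satisfying (IND) for which no NE of the DRG plays the OP at every stage.
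\end{theorem}

Since $\tilde b<1$, condition \eqref{eq:LL} implies \eqref{eq:op}. Since $b(\bar a)\to0$ as $\bar a\to\infty$, every $\lambda<\lambda^*$ satisfies \eqref{eq:op} when the power limits are large enough. Hence $\lambda^*$ is the exact distribution-free threshold in that limit. The next result explains why one should nevertheless look beyond the OP.

\begin{proposition}[The OP is dominated under fading]\label{pr:dom}
Assume (IND) and (NS), that $f$ is $C^1$ on $(0,\infty)$, and that some $h_k$ is not almost surely constant. Then there is a policy profile $\alpha$ with $U_i(\alpha)>\tilde\ell\,\E h_i$ for all $i$.
\end{proposition}

Both results are proved in App.~\ref{app:op}.

\subsection{Equilibrium utilities of the repeated games}\label{sec:region}

\begin{proposition}[Outer bound]\label{pr:outer}
Assume (IND). For all $T$ and $\lambda$, every NE utility vector of the FRG or the DRG belongs to $\mc V$.
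\end{proposition}

\begin{theorem}[Equilibrium utilities in the FRG]\label{th:frg}
Assume (IND) and (NS), and let $v$ have margin $\eps$. Put
\[
n_1=\Big\lceil\rho\Big(\frac{K(K+1)^2}{\eps}+K+1\Big)\Big\rceil,\qquad n_2=\Big\lceil\frac{K(n_1+1)}{\Gamma}\Big\rceil,\qquad T_0=Kn_1+n_2 .
\]
For every $T\ge T_0$, the FRG has an NE whose utility vector is within $T_0/T$ of $v$ in each coordinate.
\end{theorem}

\begin{theorem}[Equilibrium utilities in the DRG]\label{th:drg}
Assume (IND), and let $v$ have margin $\eps$. If
\begin{equation}\label{eq:main}
\lambda\le\frac{\eps^2}{7(K+1)^3},
\end{equation}
then the DRG has a PPE whose utility vector is exactly $v$.
\end{theorem}

\begin{corollary}\label{co:region}
Assume (IND).

(i) If some point of $\mc F$ exceeds $m$ in every coordinate, as is the case under (NS), then the sets of NE and PPE utilities of the DRG are within Hausdorff distance $O(\sqrt\lambda)$ of $\mc V$.

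(ii) Under (NS), the set of NE utilities of the FRG is within Hausdorff distance $O(1/\sqrt T)$ of $\mc V$.

(iii) Under the hypotheses of Proposition~\ref{pr:dom}, for all small $\lambda$ and all large $T$, some PPE of the DRG and some NE of the FRG give every transmitter strictly more than the OP.
\end{corollary}

\begin{proposition}[The exponent is optimal]\label{pr:lower}
There is a two-transmitter game satisfying (IND), with a piecewise linear $f$ and $m=0$, that has the following property. For some positive vector $v^\circ\in\mc F$, some $C>0$ and all small $\lambda$, every PPE utility vector is at distance at least $C\sqrt\lambda$ from $v^\circ$.
\end{proposition}

In this game $v^\circ-\eps\one$ has margin $\eps$ for small $\eps$. So the right side of \eqref{eq:main} cannot be replaced by a positive multiple of $\eps^s$ with $s<2$. The proofs are in App.~\ref{app:plans}--\ref{app:lower}. The following comments describe the strategies and the origin of their ingredients.

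\noindent$\square$ Comment 1 (Equilibrium condition). For a given margin, measured in the normalized utilities, \eqref{eq:main} does not depend on $f$, the channel laws, their dynamic range or the power limits. Theorem~\ref{th:drg} does not use (NS). It therefore also covers saturated networks and loads $(K-1)\beta^*\ge1$, to which \cite{LL} does not apply.

\noindent$\square$ Comment 2 (Cooperation plan). The transmitters keep track of a vector $w$ of promised utilities, as in \cite{APS,FLM}. Those with $w_i\le v_i$ stay silent. The others nearly maximize the sum of utilities with weights $w_i-v_i$, which keeps $w$ in the desired set by Blackwell's approachability argument \cite{blackwell}. Each active transmitter is debited for the expected harm that his level causes, following \cite{AGV}. Promised utilities also give square-root rates in the centralized problem of \cite{BJ}.

\noindent$\square$ Comment 3 (Detecting deviations). The prescribed levels are linearly independent over $\mathbb Q$, so their sum reveals each of them. Embedding information in power levels is an idea found, for instance, in \cite{zhang17}. With selfish transmitters decoding is not enough, since a deviator can forge a valid sum by guessing an opponent's level. We therefore debit every level in proportion to its probability. This spreads the equilibrium levels and makes each guess unlikely to succeed.

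\noindent$\square$ Comment 4 (Punishment). The deviator is not identified, so everyone is punished at once, as in the mutual punishments of \cite{FM,abreu}. Reaching $m$ requires almost full power, and a punisher could save energy by pretending that his channel is weak. Lemma~\ref{le:punish} compensates him in a way that removes this incentive while keeping him arbitrarily close to his minmax utility. The last phase of the FRG strategy follows the idea of \cite{BK}.

\noindent$\square$ Comment 5 (Scope). Unlike the strategies of \cite{LL} and of Theorem~\ref{th:op}, those of Theorems~\ref{th:frg} and~\ref{th:drg} are randomized and depend on the channel laws. As in \cite{LL}, the signal is observed without error. Here it must be broadcast, because a silent transmitter cannot infer it from his own signal-to-interference ratio.

\section{Numerical results}\label{sec:num}

Let $f(x)=e^{-\beta^*/x}$ and $\kappa=(K-1)\beta^*$, and assume (NS). Then $\tilde a=\beta^*$, $\tilde\ell=e^{-\kappa}$, $\tilde b=1/(1+\kappa)$ and $\ell^*=1-\kappa$.

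\noindent$\star$ The table gives the largest $\lambda$ for which each condition sustains the OP. As $\kappa\to0$, the bound of \cite{LL} tends to $0$, whereas $\lambda^*$ tends to $1$.
\begin{center}
\begin{tabular}{cc|ccc}
$\kappa$&$\rho$&\eqref{eq:LL}, from \cite{LL}&\eqref{eq:op}, any $\bar a>a^*$&$\lambda^*$ ($\bar a\to\infty$)\\\hline
0.2&1&0.094&0.562&0.982\\
0.2&100&0.0010&0.013&0.359\\
0.5&1&0.213&0.639&0.910\\
0.5&100&0.0027&0.017&0.092
\end{tabular}
\end{center}

\noindent$\star$ Take $K=5$ and $\beta^*=0.2$, with $h_i=1$ with probability $1/4$ and $h_i=0.01$ otherwise. Each transmitter earns $0.052$ at the one-shot NE and $0.116$ at the OP. If everyone uses the level $\tilde a$ on the good channel and is silent on the bad one, each earns $\frac14(\frac34+\frac14e^{-0.2})^4\approx0.208$. By Theorem~\ref{th:drg}, equilibria approach this gain of $79\%$ over the OP as $\lambda\to0$. The worst-case constant in \eqref{eq:main} is demanding, however. For $\eps=0.02$ it asks for $\lambda\le2.6\times10^{-7}$.

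\section{Conclusion}\label{sec:concl}

Under independent fading, patient selfish transmitters who observe the total received power can approach every strictly individually rational utility vector that obedient transmitters with the same information could obtain. The patience needed is of the order of the inverse square of the margin in the worst case. We have not optimized the dependence on $K$. The equilibrium region for gains correlated in time or across users, and for a noisy public signal, remains to be determined.

\appendices

\section{Proof of Theorem \ref{th:op} and Proposition \ref{pr:dom}}\label{app:op}

\emph{Theorem \ref{th:op}(i).} We use a stick-and-carrot profile \cite{abreu} with a level $A\le\bar a$ and a length $L\in\{1,2,\dots,\infty\}$. All transmitters start at $\tilde a$. Whenever $y$ differs from its prescribed value, they play $A$ for the next $L$ stages and then return to $\tilde a$. Every unilateral deviation changes $y$.

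For a fixed sequence of gains, it suffices to check one-stage deviations. The current gain is at most $1$, future gains are at least $1/\rho$, and $\ell(A)\le\tilde\ell$. A deviation from the OP replaces the next $L$ OP stages by punishment. For finite $L$, a deviation during a punishment replaces at least one OP stage, at most $L$ stages ahead. So the following two conditions suffice, with the convention $(1-\lambda)^\infty=0$:
\begin{align}
\rho\,(b(A)-\ell(A))&\le(1-\lambda)^L(\tilde\ell-\ell(A)),\label{eq:ic1}\\
\lambda\rho\,(\tilde b-\tilde\ell)&\le\big[(1-\lambda)-(1-\lambda)^{L+1}\big](\tilde\ell-\ell(A)).\label{eq:ic2}
\end{align}
If the minimum in \eqref{eq:op} is $(1-\lambda)\ell^*$, both hold with $A=a^*$ and $L=\infty$.

Otherwise take $A=\bar a$. By \eqref{eq:op} we have $\rho b(A)\le(1-\lambda)\tilde\ell$, so \eqref{eq:ic1} holds for $L=1$. Let $L$ be the largest value, possibly infinite, for which it holds. Then $(1-\lambda)^{L+1}(\tilde\ell-\ell(A))\le\rho(b(A)-\ell(A))$. The right side of \eqref{eq:ic2} is therefore at least
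\[
(1-\lambda)(\tilde\ell-\ell(A))-\rho(b(A)-\ell(A))\ge(1-\lambda)\tilde\ell-\rho b(A),
\]
and \eqref{eq:ic2} follows from \eqref{eq:op}.

\emph{Theorem \ref{th:op}(ii).} Choose $i$ with $\rho_i=\rho$. Let $h_i=1$ with probability $p>0$ and $h_i=1/\rho$ otherwise. When $h_i(1)=1$, transmitter $i$ can earn $\tilde b$ with the feasible level $\beta^*(1+(K-1)\tilde a)\le a^*$, and he earns at least $0$ afterwards. An NE that always plays the OP must thus satisfy
\[
\lambda(\tilde b-\tilde\ell)\le(1-\lambda)\,\tilde\ell\,\big(p+(1-p)/\rho\big).
\]
If $\lambda>\lambda^*$, this fails for small $p$.

\emph{Proposition \ref{pr:dom}.} Let $I=(K-1)\tilde a$ and $x=\tilde a/(1+I)$. The partial derivatives of $q$ at $(\tilde a,I)$ are
\[
q_a=\frac{xf'(x)-f(x)}{B\tilde a^2},\qquad q_I=-\frac{f'(x)}{B(1+I)^2}.
\]
Since $\tilde a$ maximizes $\ell$, we have $q_a+(K-1)q_I=0$. As $f(x)>0$, this rules out $f'(x)=0$. Hence $q_I<0<q_a$.

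Fix $0<\gamma<\mathrm{Var}(h_k)/\E h_k$. Let transmitter $k$ play $\tilde a+s(h_k-\E h_k-\gamma)$, which is feasible for small $s$, while the others play $\tilde a$. At $s=0$,
\[
\frac{dU_k}{ds}=q_a\big(\mathrm{Var}(h_k)-\gamma\E h_k\big)>0,\qquad \frac{dU_j}{ds}=-\gamma q_I\E h_j>0\quad(j\ne k).
\]
A small $s>0$ gives the required profile.

\section{Cooperation and punishment plans}\label{app:plans}

This appendix concerns a single stage, under (IND). Given the opponents' policies, write $Q_i(a)=\E\,q(a,\sum_{j\ne i}a_j)\in[0,1]$. Since $q$ is uniformly continuous on $[0,\sum_jc_j]^2$, all these functions have a common modulus of continuity.

Fix $\delta\in(0,1/8]$, let $r=\lceil2/\delta\rceil$, and let $\zeta>0$ satisfy $r\zeta\le\bar a$. Form a \emph{grid} $\mc A_i$ by choosing one point in each interval $((k-1)\zeta,k\zeta)$, $1\le k\le\lfloor c_i/\zeta\rfloor$. By choosing the points one at a time, each outside a countable set, we make the points of all $K$ grids together linearly independent over $\mathbb Q$.

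For a policy with values in $\mc A_i$, put
\[
\pi_i(a)=\Pr(a_i=a),\qquad \nu_i(a)=\E[h_i1_{\{a_i=a\}}].
\]
The set $\mc Z_i$ of all such vectors $(\pi_i,\nu_i)$ is nonempty, convex and compact. Indeed, it is the image of the weak-$*$ compact convex set of feasible kernels $(\Pr(a_i=a\mid h_i))_{a\in\mc A_i}$ under a continuous linear map.

Call the policy a \emph{$\delta$-response} to a function $H(h,a)$ if its level almost surely maximizes $H(h_i,a)-\delta\pi_i(a)$ over $\mc A_i\cap[0,c_ih_i]$, where $\pi_i$ is its own law.

\begin{lemma}[Spreading]\label{le:spread}
Suppose that $H$ is continuous and that $|H(h,a)-H(h,a')|\le\delta^2/2$ whenever $|a-a'|\le(r+1)\zeta$. Then every $\delta$-response to $H$ satisfies $\max_a\pi_i(a)\le\delta$ and, almost surely,
\begin{equation}\label{eq:spread}
H(h_i,a_i)-\delta\pi_i(a_i)\ge\max_{0\le a\le c_ih_i}H(h_i,a)-\delta^2 .
\end{equation}
\end{lemma}
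\begin{IEEEproof}
Let $a\in[0,c_ih_i]$ and $k=\max\{\lfloor a/\zeta\rfloor,r\}$. The grid points numbered $k-r+1,\dots,k$ are feasible and lie within $(r+1)\zeta$ of $a$. One of them has probability at most $1/r\le\delta/2$. Comparing $a_i$ with that point gives \eqref{eq:spread}. In turn, \eqref{eq:spread} gives $\delta\pi_i(a_i)\le\delta^2$ almost surely.
\end{IEEEproof}

A \emph{$\delta$-plan} is a policy profile in which each transmitter either is silent ($a_i=0$) or uses a grid policy with $\max_a\pi_i(a)\le\delta$. Let $\mc S_i$ be the support of $a_i$. A signal is \emph{regular} if it belongs to the finite set $\mc S_1+\dots+\mc S_K$.

\begin{lemma}[Decoding and detection]\label{le:decode}
In a $\delta$-plan, every regular signal has a unique decomposition $\sum_js_j$ with $s_j\in\mc S_j$. If transmitter $i$ alone deviates to a level $a\notin\mc S_i$, the signal is regular with probability at most $\delta$.
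\end{lemma}
\begin{IEEEproof}
Uniqueness follows from linear independence. If the deviation can produce a regular signal, fix one identity
\[
a=s_i'+\sum_{j\ne i}(s_j'-s_j),\qquad s_j,s_j'\in\mc S_j .
\]
Since $a\notin\mc S_i$, we have $s_j'\ne s_j$ for some $j\ne i$. The grid point $s_j$ then has coefficient $-1$ in the unique rational expansion of $a$ in the grid points. Every identity of the above form must therefore subtract this same $s_j$. So the signal is regular only if transmitter $j$ plays $s_j$, which has probability at most $\delta$.
\end{IEEEproof}

The next two lemmas attach a vector of credits $\xi(y)$ to the signal. These credits will later be paid in future utility.

\begin{lemma}[Cooperation plan]\label{le:coop}
For all $\theta\in\R_+^K$ and $\delta\in(0,1/8]$, there are a $\delta$-plan $\alpha$ and a map $\xi$ from its regular signals to $[-K,K]^K$, with $\E\xi(y)=0$, such that:

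(a) if $\theta_i=0$, then transmitter $i$ is silent and $\xi_i=0$;

(b) for each $i$, the prescribed level almost surely maximizes $\E[u_i+\xi_i(y)\mid h_i,a_i=a]$ over the feasible $a\in\mc S_i$;

(c) $\theta\cdot(U(\alpha)-\xi(y))\ge\max_{u\in\mc F}\theta\cdot u-2\delta\|\theta\|_1$ for every regular $y$.
\end{lemma}
\begin{IEEEproof}
Let the transmitters with $\theta_i=0$ be silent, with $\xi_i=0$. Indices below range over the remaining transmitters. Choose $\alpha$ to maximize
\[
\Psi=\sum_i\theta_i\Big(U_i(\alpha)-\frac\delta2\sum_a\pi_i(a)^2\Big),
\]
which is a polynomial on the compact set $\prod_i\mc Z_i$.

Some policy profile has $\theta\cdot U$ within $\delta\|\theta\|_1/4$ of $\max_{\mc F}\theta\cdot u$. Silencing the transmitters of zero weight does not lower this value. Moving the other levels to feasible grid points within $(r+1)\zeta$ lowers it by at most $\delta\|\theta\|_1/4$ if $\zeta$ is small. The quadratic term of $\Psi$ costs at most $\delta\|\theta\|_1/2$. Hence
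\begin{equation}\label{eq:near}
\theta\cdot U(\alpha)\ge\max\Psi\ge\max_{u\in\mc F}\theta\cdot u-\delta\|\theta\|_1 .
\end{equation}

For $j\ne i$, let $G_{ji}(a)\in[0,1]$ be the expected utility of $j$ when $i$ plays $a$ and the others follow $\alpha$. It is nonincreasing in $a$, and $\E G_{ji}(a_i)=U_j(\alpha)$. Put
\[
Y_i=\sum_{j\ne i}\frac{\theta_j}{\theta_i}G_{ji},\qquad X_i=Y_i-\delta\pi_i .
\]
The first-order condition for $\Psi$ on the convex set $\mc Z_i$ says that $\alpha_i$ maximizes $\E[h_iQ_i(a_i)+X_i(a_i)]$ over grid policies, with $X_i$ held fixed. Thus $\alpha_i$ is a $\delta$-response to $hQ_i(a)+Y_i(a)$. For fixed $\theta$, this function has a modulus of continuity in $a$ that does not depend on $h$, the grids or the policies. So we may choose $\zeta$ in advance small enough for Lemma~\ref{le:spread} to apply, and $\alpha$ is a $\delta$-plan.

Let $a<a'$ be points of $\mc S_i$. Monotonicity of $Y_i$ gives $X_i(a')-X_i(a)\le\delta$. The level $a'$ is optimal for some gain $h$, at which $a$ is also feasible, so $X_i(a)-X_i(a')\le h(Q_i(a')-Q_i(a))\le1$. Hence $X_i$ varies by at most $1$ on $\mc S_i$.

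For a regular signal $y=\sum_js_j$, define
\[
\xi_i(y)=X_i(s_i)-\E X_i(a_i)-\sum_{j\ne i}\big(G_{ij}(s_j)-U_i(\alpha)\big).
\]
Then $|\xi_i|\le K$ and $\E\xi_i=0$. The sum over $j\ne i$ has mean zero whichever level in $\mc S_i$ transmitter $i$ uses, which proves (b). In $\theta\cdot\xi(y)$ the terms involving $G$ cancel, leaving
\[
\theta\cdot\xi(y)=-\delta\sum_i\theta_i\big(\pi_i(s_i)-\E\pi_i(a_i)\big)\le\delta\|\theta\|_1 .
\]
Together with \eqref{eq:near}, this proves (c).
\end{IEEEproof}

\begin{lemma}[Punishment plan]\label{le:punish}
For every $\eps>0$, there are a policy profile $\alpha$ and a map $\xi:\R_+\to[0,2]^K$, vanishing outside a finite set, with the following properties. The profile $\alpha$ is an NE of the one-shot game with utilities $\E[u_i+\xi_i(y)]$, and its utility vector $z$ in that game satisfies $0\le z\le m+\frac\eps4\one$.
\end{lemma}
\begin{IEEEproof}
Fix $\delta\in(0,1/8]$. Given laws $\pi=(\pi_1,\dots,\pi_K)$ of the levels, define
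\[
M_i(a)=\max_{0\le a'\le a}Q_i(a'),\qquad H_i(h,a)=hQ_i(a)+\frac a{c_i}\big(M_i(a)-Q_i(a)+\delta\big).
\]
A feasible level satisfies $a/c_i\le h$. Since $M_i\ge Q_i$ and $M_i$ is nondecreasing,
\begin{equation}\label{eq:norent}
H_i(h,a)\le hM_i(c_ih)+\delta a/c_i\quad\text{for }a\le c_ih,\qquad\text{with equality at }a=c_ih .
\end{equation}
The functions $H_i(h,\cdot)$ have a modulus of continuity independent of $h$ and $\pi$. Choose $\zeta$ so that the hypothesis of Lemma~\ref{le:spread} holds for all of them.

To a point of $\prod_i\mc Z_i$ with laws $\pi$, associate for each $i$ the set of maximizers over $\mc Z_i$ of $\E[H_i(h_i,a_i)-\delta\pi_i(a_i)]$, with $\pi$ held fixed. This objective is linear on $\mc Z_i$, and its coefficients are continuous in $\pi$. By Kakutani's theorem there is a fixed point. It yields a profile $\alpha$ in which each $\alpha_i$ is a $\delta$-response to $H_i$. By Lemma~\ref{le:spread} and \eqref{eq:norent}, $\alpha$ is a $\delta$-plan and, almost surely,
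\begin{equation}\label{eq:sandwich}
h_iM_i(c_ih_i)+\delta h_i-\delta^2\le H_i(h_i,a_i)-\delta\pi_i(a_i)\le h_iM_i(c_ih_i)+\delta a_i/c_i .
\end{equation}

Set $\xi(y)=0$ for irregular $y$. For a regular signal $y=\sum_js_j$, set
\[
\xi_i(y)=\frac{s_i}{c_i}\big(M_i(s_i)-Q_i(s_i)+\delta\big)-\delta\pi_i(s_i)+3\delta\in[0,2].
\]
A feasible level $a\in\mc S_i$ gives transmitter $i$ the utility $H_i(h_i,a)-\delta\pi_i(a)+3\delta$. The prescribed level maximizes this quantity, and by \eqref{eq:sandwich} the maximum is at least $h_iM_i(c_ih_i)+2\delta$. By Lemma~\ref{le:decode}, a feasible level $a\notin\mc S_i$ gives at most $h_iQ_i(a)+2\delta$, which is no larger. So $\alpha$ is an NE.

Finally, \eqref{eq:sandwich} gives $z_i\le\E[h_iM_i(c_ih_i)]+4\delta$. It also gives $c_jh_j-c_j\delta\le a_j\le c_jh_j$ almost surely, for every $j$. Hence $Q_i\to\bar Q_i$ uniformly as $\delta\to0$, and the bound on $z_i$ tends to $m_i$. It remains to take $\delta$ small.
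\end{IEEEproof}

\section{Proof of Proposition \ref{pr:outer}, Theorems \ref{th:frg} and \ref{th:drg}, and Corollary \ref{co:region}}\label{app:main}

\subsection{Outer bound}

Condition on all gains and levels before stage $t$. The current gains are still independent with their given laws, and each strategy reduces to a policy. The conditional expected utility vector is thus of the form $U(\alpha)$. Averaging over histories and stages gives a point of $\mc F$.

Suppose that transmitter $i$ always plays the smallest maximizer of $\bar Q_i$ on $[0,c_ih_i]$. The interference he faces is at most $\sum_{j\ne i}c_jh_j$, which is independent of $h_i$. He therefore earns at least $m_i$ per stage in expectation, and every NE gives him at least $m_i$.

\subsection{Two inequalities used in both games}

Let $v$ have margin $\eps$, so that $\eps\le v_i\le1-\eps$ for all $i$. Put $\delta=\eps/8$ and $D^2=K(K+1)^2$, and let $\|\cdot\|$ be the Euclidean norm. By \eqref{eq:margin} and Lemma~\ref{le:coop}(c), the cooperation plan with weights $\theta$ and utility vector $U$ satisfies
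\begin{equation}\label{eq:drift}
\theta\cdot(v-U+\xi(y))\le-(\eps-2\delta)\|\theta\|_1\le-\tfrac34\eps\|\theta\|
\end{equation}
for every regular $y$. Also, for any vectors $d$ and $\Delta$, the coordinatewise positive part satisfies
\begin{equation}\label{eq:plus}
\|(d+\Delta)^+\|^2\le\|d^++\Delta\|^2=\|d^+\|^2+2d^+\cdot\Delta+\|\Delta\|^2 .
\end{equation}

\subsection{The discounted game}

Let $\mu=\lambda/(1-\lambda)$. By \eqref{eq:main}, $\mu\le\eps^2/(6(K+1)^3)$. With $n=\lceil8(K+1)/\eps\rceil\le9(K+1)/\eps$, this implies
\begin{equation}\label{eq:const}
\mu D^2\le\eps^2/4,\qquad 3(K+1)\mu\le\eps/2,\qquad 3n\mu\le\eps/2 .
\end{equation}
Define
\[
w^0=v-\tfrac\eps2\one,\qquad \mc W=\big\{w:\ w\ge w^0+2(K+1)\mu\one,\ \ \|(w-v)^+\|\le\eps/2\big\}.
\]
Then $v\in\mc W\subset[0,1]^K$.

\emph{Strategies.} Play starts in the cooperation phase with the promise $w=v$.
\begin{itemize}
\item In the cooperation phase, use the plan of Lemma~\ref{le:coop} with $\theta=(w-v)^+$. After a regular signal, stay in this phase with the new promise $w'=w+\mu(w-U+\xi(y))$. After an irregular signal, start a punishment phase with $w'=w^0$.
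\item A punishment phase lasts $n$ stages. At each of them, use the plan of Lemma~\ref{le:punish} and set $w'=w+\mu(w-z+\xi(y))$, whatever the signal. Then return to cooperation with the current promise.
\end{itemize}
Only finitely many states can be reached at each stage, so these public strategies are measurable.

\emph{Promises in the cooperation phase stay in $\mc W$.} Let $w\in\mc W$, let $y$ be regular, and put $\Delta=w-U+\xi(y)$. Then $|\Delta_i|\le K+1$, so $\|\Delta\|\le D$. Let $s=\|\theta\|\le\eps/2$. Since $\theta\cdot(w-v)=s^2$, \eqref{eq:drift} gives $\theta\cdot\Delta\le s^2-\frac34\eps s\le-\eps s/4$. By \eqref{eq:plus},
\[
\|(w'-v)^+\|^2\le s^2-\mu\eps s/2+\mu^2D^2 .
\]
The right side is convex in $s$. By \eqref{eq:const} it is at most $\eps^2/4$ at $s=0$ and at $s=\eps/2$, hence on the whole interval.

For the lower constraint, if $w_i\le v_i$ then $w_i'=(1+\mu)w_i\ge w_i$ by Lemma~\ref{le:coop}(a). If $w_i>v_i$, then $w_i'\ge v_i-(K+1)\mu\ge w_i^0+2(K+1)\mu$ by \eqref{eq:const}. Thus $w'\in\mc W$.

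\emph{A punishment phase ends in $\mc W$.} We have $w^0-z\ge\frac\eps4\one$. As long as $w^0\le w\le v$, a punishment stage therefore raises each coordinate by at least $\mu\eps/4$ and at most $3\mu$. Since $3n\mu\le\eps/2$, the promise stays between $w^0$ and $v$ throughout the phase. At its end, each coordinate has risen by at least $n\mu\eps/4\ge2(K+1)\mu$. The promise is then in $\mc W$.

\emph{One-stage incentives.} We claim that in every state, and for every policy of transmitter $i$ against the prescribed policies of the others,
\begin{equation}\label{eq:bellman}
\E[\lambda u_i+(1-\lambda)w_i']\le w_i,
\end{equation}
with equality for the prescribed policy. In a punishment stage,
\[
\lambda u_i+(1-\lambda)w_i'=w_i+\lambda(u_i+\xi_i(y)-z_i),
\]
and the claim follows from Lemma~\ref{le:punish}. In a cooperation stage, the same identity holds for regular signals with $U_i$ in place of $z_i$. Since $\E\xi_i=0$, the prescribed policy gives equality. By Lemma~\ref{le:coop}(b), no level in $\mc S_i$ does better.

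It remains to consider a level outside $\mc S_i$. Whatever the gain, the prescribed level yields at least $(1-\lambda)(w_i-(K+1)\mu)$. By Lemma~\ref{le:decode}, the deviation yields at most
\[
\lambda+(1-\lambda)\big[\delta(w_i+(K+1)\mu)+(1-\delta)w_i^0\big].
\]
The deviation is thus unprofitable if $\mu+(1+\delta)(K+1)\mu\le(1-\delta)(w_i-w_i^0)$. As $K\ge2$ and $\delta\le1/8$, the left side is at most $\frac{35}{24}(K+1)\mu$ and the right side is at least $\frac74(K+1)\mu$. This proves the claim.

\emph{Conclusion.} By (IND), \eqref{eq:bellman} holds conditionally on the entire past, for any strategy of transmitter $i$. Promises are bounded. Iterating \eqref{eq:bellman} therefore shows that, from any state, he earns at most $w_i$, and exactly $w_i$ if he conforms. The profile is a PPE with utility vector $v$.

\subsection{The finitely repeated game}

\emph{Main phase.} This phase lasts $T_1=T-T_0$ stages and uses a balance $d\in\R^K$, initially $0$. At each stage, use the plan of Lemma~\ref{le:coop} with $\theta=d^+$. After a regular signal, set $d'=d+v-U+\xi(y)$. After an irregular signal, everyone transmits at full power until the end of the game.

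We show by induction that $d\ge-(K+1)\one$ and $\|d^+\|\le D^2/\eps$. A coordinate with $d_i\le0$ increases by $v_i$, and a positive coordinate falls by at most $K+1$. This gives the first bound. With $s=\|d^+\|$, \eqref{eq:drift} and \eqref{eq:plus} give
\[
\|(d')^+\|^2\le s^2-\tfrac32\eps s+D^2 .
\]
This convex function of $s$ is at most $D^4/\eps^2$ at $s=0$ and at $s=D^2/\eps$, which gives the second bound.

\emph{Final phase.} Let $d$ be the last balance. The final phase begins with $K$ segments of $n_1$ stages. In segment $i$, only transmitter $i$ is active, at a constant level $a\in[0,\beta^*]$ chosen so that
\[
n_1\,\E[h_i]\,q(a,0)=d_i+K+1 .
\]
Such a level exists because $q(\cdot,0)$ is continuous, $q(0,0)=0$, $q(\beta^*,0)=1$ and $0\le d_i+K+1\le n_1/\rho$. It is feasible because $\beta^*\le a^*<\bar a$. An unexpected signal during the segments triggers full power until the end. Otherwise, the one-shot NE $a^*$ is played during the last $n_2$ stages, whatever signals are observed in them.

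By conforming, transmitter $i$ earns the total $d_i+K+1+n_2\ell^*\E h_i$ in the final phase. No deviation is profitable during the last $n_2$ stages. A deviation during the segments yields at most $Kn_1+n_2m_i$ from that stage on. This is at most $n_2\ell^*\E h_i$ by the choice of $n_2$, so it is not profitable either.

\emph{Incentives in the main phase.} For $t\le T_1+1$, define
\[
\Pi_i(t,d)=(T_1+1-t)v_i+d_i+K+1+n_2\ell^*\E h_i .
\]
Suppose that all signals before stage $t$ were regular. We show by backward induction that $\Pi_i(t,d)$ is the largest expected total that transmitter $i$ can earn from stage $t$ on, and that conforming attains it. This has just been shown for $t=T_1+1$. For $t\le T_1$ and a regular signal,
\[
u_i+\Pi_i(t+1,d')=\Pi_i(t,d)+u_i+\xi_i(y)-U_i .
\]
By Lemma~\ref{le:coop}, conforming yields $\Pi_i(t,d)$, and no level in $\mc S_i$ does better.

Let $\underline\Pi$ be the minimum of $\Pi_i(t+1,d')$ over regular signals. The maximum is at most $\underline\Pi+2K$. Since $v_i\ge m_i$, $m_i\le1$ and $d_i'\ge-(K+1)$,
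\[
\underline\Pi-(T-t)m_i\ge n_2\Gamma-Kn_1\ge K .
\]
After an irregular signal, transmitter $i$ earns at most $(T-t)m_i$. By Lemma~\ref{le:decode}, a level outside $\mc S_i$ thus yields at most
\[
1+\delta(\underline\Pi+2K)+(1-\delta)(\underline\Pi-K)\le\underline\Pi+1-5K/8\le\underline\Pi .
\]
Conforming yields at least $\underline\Pi$ for every gain, so the induction is complete. The profile is an NE with utilities $\Pi_i(1,0)/T$. Since $0\le K+1+n_2\ell^*\E h_i\le T_0$ and $0\le T_0v_i\le T_0$, these differ from $v_i$ by at most $T_0/T$.

\subsection{The corollary}

Let $u^\circ\in\mc F$ satisfy $u^\circ\ge m+\gamma\one$ with $\gamma>0$. Under (NS), the one-shot NE provides such a point by \eqref{eq:Gamma}. For $u\in\mc V$ and $\eps\le\gamma/2$, the vector
\[
v=\Big(1-\frac{2\eps}\gamma\Big)u+\frac{2\eps}\gamma u^\circ-\eps\one
\]
has margin $\eps$ and is within $(1+2/\gamma)\eps$ of $u$ in each coordinate.

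For (i), apply Theorem~\ref{th:drg} with $\eps=\sqrt{7(K+1)^3\lambda}$. For (ii), apply Theorem~\ref{th:frg} with $\eps=1/\sqrt T$, for which $T_0=O(\sqrt T)$. In both cases Proposition~\ref{pr:outer} gives the reverse inclusion. For (iii), take $\alpha$ from Proposition~\ref{pr:dom}. For small $\eps$, the vector $U(\alpha)-\eps\one$ has margin $\eps$ and exceeds the OP utilities in every coordinate, so the two theorems apply to it.

\section{Proof of Proposition \ref{pr:lower}}\label{app:lower}

The reason for the loss is that incentives force continuation utilities to fluctuate, which is costly at a corner of $\mc F$. The same phenomenon underlies square-root lower bounds in \cite{HT,BJ}.

\emph{The game.} Let $K=2$, $f(x)=\min\{1,(x-20)^+\}$ and $c_1=c_2=420$. Let $h_i=1$ with probability $1/4$ and $h_i=1/10$ otherwise. Then $B=1/21$, $q(21,0)=1$ and $q(a,I)\le21/a$. Call a transmitter \emph{active} if his level exceeds $20$. He earns nothing unless he is the only active transmitter, because $420/21=20$. Full power means a level of at least $42$, so $m=0$. Playing $21$ when $h_i=1$ and $0$ otherwise gives $v^\circ=(3/16,3/16)\in\mc F$.

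\emph{The corner.} Let $\Lambda(w)=3/8-w_1-w_2$. Under any policy, activity follows a mixture of four rules: never, only at the high gain, only at the low gain, and always. The pairs $(\Pr(\text{active}),\E[h_i1_{\text{active}}])$ for these rules are
\[
(0,0),\qquad(\tfrac14,\tfrac14),\qquad(\tfrac34,\tfrac3{40}),\qquad(1,\tfrac{13}{40}).
\]
Let $\bar U_i=\E[h_i1_{\{i\text{ alone is active}\}}]\ge U_i$. The sum $\bar U_1+\bar U_2$ equals $3/8$ if both transmitters use the second rule, and is at most $13/40$ for every other pair of rules. Let $p$ be the probability of these other pairs. Then
\[
\Lambda(U)\ge p/20+(\bar U_1-U_1),\qquad |U_1-3/16|\le p+(\bar U_1-U_1).
\]
By convexity it follows that
\begin{equation}\label{eq:corner}
|w_1-3/16|\le20\Lambda(w)\qquad\text{for all }w\in\mc F .
\end{equation}

\emph{An extremal equilibrium.} Suppose that, along a sequence $\lambda\to0$, some PPE utility vector is at distance $o(\sqrt\lambda)$ from $v^\circ$. Define the convex functions
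\[
\psi(x)=\tfrac1{40}\sqrt{(x-3/16)^2+\lambda},\qquad \Phi(w)=\psi(w_1)-\Lambda(w).
\]
Take a PPE whose utility vector $w$ has $\Phi(w)$ within $\lambda^2$ of the supremum of $\Phi$ over PPE utilities. Then $\Phi(w)\ge\sqrt\lambda/40-o(\sqrt\lambda)$, while \eqref{eq:corner} gives $\Phi(w)\le\sqrt\lambda/40-\Lambda(w)/2$. Hence $\Lambda(w)$ and $w_1-3/16$ are both $o(\sqrt\lambda)$.

Let $U$ be the first-stage utility vector of this PPE. Let $w(y)$ be its continuation utility vector, which is again a PPE utility. With $\mu=\lambda/(1-\lambda)$, we have $\bar w:=\E w(y)=w+\mu(w-U)$. Put
\[
J=\E\psi(w_1(y))-\psi(\bar w_1)=\E\Phi(w(y))-\Phi(\bar w)\ge0 .
\]
The choice of $w$, convexity, the bound $|\psi'|\le1/40$ and \eqref{eq:corner} give
\[
J\le\lambda^2+\Phi(w)-\Phi(\bar w)\le\lambda^2+\mu\nabla\Phi(w)\cdot(U-w)\le\lambda^2+\frac\mu2\big(3\Lambda(w)-\Lambda(U)\big).
\]
Consequently $J=o(\lambda^{3/2})$ and $\Lambda(U)\to0$.

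\emph{The incentive constraint.} For the first-stage policies we now have $p\to0$ and $U_1\to3/16$. The event $E_0=\{h_1=1/10,\ a_1\le20\}$ therefore has probability tending to $3/4$, and transmitter $1$ earns nothing on it. It follows that $\E[Q_1(a_1)\mid h_1=1]\to3/4$. Also $Q_1\le\Pr(a_2\le20)\to3/4$. So the event $E_1=\{h_1=1,\ Q_1(a_1)\ge1/2\}$ has probability tending to $1/4$.

On $E_1$ we have $21/a_1\ge1/2$, so $a_1\le42$ is feasible at the low gain. Whenever $E_0$ occurs, transmitter $1$ could instead draw his level from its law given $E_1$. He would then earn at least $1/20$ at the first stage. Since this deviation is not profitable,
\[
\E[w_1(y)\mid E_0]-\E[w_1(y)\mid E_1]\ge\mu/20 .
\]
One of these two conditional means is thus at distance at least $\mu/40$ from $\bar w_1$.

The function $\chi(x)=\psi(x)-\psi(\bar w_1)-\psi'(\bar w_1)(x-\bar w_1)$ is convex and nonnegative, and $J=\E\chi(w_1(y))$. We have $\bar w_1-3/16=o(\sqrt\lambda)$, and $\psi''\ge1/(120\sqrt\lambda)$ within $\sqrt\lambda$ of $3/16$. For small $\lambda$, it follows that $\chi(x)\ge(\mu/40)^2/(240\sqrt\lambda)$ whenever $|x-\bar w_1|\ge\mu/40$. Both events have probability at least $1/5$ for small $\lambda$. Jensen's inequality on the relevant one gives
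\[
J\ge\frac15\cdot\frac{(\mu/40)^2}{240\sqrt\lambda},
\]
which contradicts $J=o(\lambda^{3/2})$.

\begin{thebibliography}{99}

\bibitem{goodman} D. J. Goodman and N. B. Mandayam, ``Power control for wireless data,'' \emph{IEEE Personal Commun.}, vol. 7, pp. 48--54, 2000.

\bibitem{saraydar} C. U. Saraydar, N. B. Mandayam, and D. J. Goodman, ``Efficient power control via pricing in wireless data networks,'' \emph{IEEE Trans. Commun.}, vol. 50, pp. 291--303, 2002.

\bibitem{hierarchy} S. Lasaulce, Y. Hayel, R. El Azouzi, and M. Debbah, ``Introducing hierarchy in energy games,'' \emph{IEEE Trans. Wireless Commun.}, vol. 8, pp. 3833--3843, 2009.

\bibitem{LL} M. Le Treust and S. Lasaulce, ``A repeated game formulation of energy-efficient decentralized power control,'' \emph{IEEE Trans. Wireless Commun.}, vol. 9, pp. 2860--2869, 2010. arXiv:1007.5004.

\bibitem{mhiri} M. Mhiri, V. S. Varma, K. Cheikhrouhou, S. Lasaulce, and A. Samet, ``Cross-layer distributed power control: A repeated games formulation to improve the sum energy-efficiency,'' arXiv:1601.00873.

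\bibitem{xiao} Y. Xiao and M. van der Schaar, ``Energy-efficient nonstationary spectrum sharing,'' arXiv:1211.4174.

\bibitem{LLD} M. Le Treust, S. Lasaulce, and M. Debbah, ``Implicit cooperation in distributed energy-efficient networks,'' arXiv:1210.6398.

\bibitem{meriaux} F. M\'eriaux, M. Le Treust, S. Lasaulce, and M. Kieffer, ``A stochastic game formulation of energy-efficient power control: Equilibrium utilities and practical strategies,'' arXiv:1107.4258.

\bibitem{zhang19} C. Zhang, S. Lasaulce, A. Agrawal, and R. Visoz, ``Distributed power control with partial channel state information: Performance characterization and design,'' arXiv:1907.10153.

\bibitem{FLM} D. Fudenberg, D. Levine, and E. Maskin, ``The folk theorem with imperfect public information,'' \emph{Econometrica}, vol. 62, pp. 997--1039, 1994.

\bibitem{ET} J. F. Escobar and J. Toikka, ``Efficiency in games with Markovian private information,'' \emph{Econometrica}, vol. 81, pp. 1887--1934, 2013.

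\bibitem{BJ} M. Blanchard and P. Jaillet, ``Near-optimal mechanisms for resource allocation without monetary transfers,'' arXiv:2408.10066.

\bibitem{HJ} J. H\"orner and J. Jamison, ``Collusion with (almost) no information,'' \emph{RAND J. Econ.}, vol. 38, pp. 804--822, 2007.

\bibitem{HT} J. H\"orner and S. Takahashi, ``How fast do equilibrium payoff sets converge in repeated games?'' \emph{J. Econ. Theory}, vol. 165, pp. 332--359, 2016.

\bibitem{APS} D. Abreu, D. Pearce, and E. Stacchetti, ``Toward a theory of discounted repeated games with imperfect monitoring,'' \emph{Econometrica}, vol. 58, pp. 1041--1063, 1990.

\bibitem{blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, pp. 1--8, 1956.

\bibitem{AGV} C. d'Aspremont and L.-A. G\'erard-Varet, ``Incentives and incomplete information,'' \emph{J. Public Econ.}, vol. 11, pp. 25--45, 1979.

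\bibitem{zhang17} C. Zhang, V. S. Varma, S. Lasaulce, and R. Visoz, ``Interference coordination via power domain channel estimation,'' \emph{IEEE Trans. Wireless Commun.}, vol. 16, 2017.

\bibitem{FM} D. Fudenberg and E. Maskin, ``The folk theorem in repeated games with discounting or with incomplete information,'' \emph{Econometrica}, vol. 54, pp. 533--554, 1986.

\bibitem{abreu} D. Abreu, ``Extremal equilibria of oligopolistic supergames,'' \emph{J. Econ. Theory}, vol. 39, pp. 191--225, 1986.

\bibitem{BK} J.-P. Beno\^it and V. Krishna, ``Nash equilibria of finitely repeated games,'' \emph{Int. J. Game Theory}, vol. 16, pp. 197--204, 1987.

\end{thebibliography}

\end{document}
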